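# Nearly tight convergence rates for distributed optimization with symmetric nonconvex control input constraints and switching topologies

Claude

*Autonomous unpublished manuscript*

This paper studies how fast first-order discrete-time agents can minimize a sum of differentiable convex functions when their inputs lie in a nonconvex set and each agent senses its function only at its own position. The input set $U\subset\mathbb R^r$ may be any compact, symmetric, star-shaped semialgebraic set that spans $\mathbb R^r$. It need not contain a ball. Let $\Gamma$ be the sum, over $q\ge0$, of the codimension of the set reachable in $q$ steps. We prove that, at high accuracy, every deterministic algorithm needs at least $\Gamma/36$ steps per bit of accuracy in the worst case. Conversely, $O((\Gamma+n\alpha r)\ln^3 2r)$ steps per bit suffice for $n$ labelled agents that know a ball containing a minimizer and whose graphs are jointly strongly connected over $\alpha$ steps. For fixed $n$ and $\alpha$, the dimensions of the reachable sets therefore determine the best rate up to a factor polylogarithmic in $r$. The number $\Gamma$ equals $r$ for convex sets and can be as large as $r(r+1)/2$. Bounds for agents with different input sets are also given.

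**Keywords:** multiagent systems, nonconvex input constraints, distributed optimization, convergence rate, lower bounds

## 1. Introduction

In distributed optimization, a group of agents minimizes the sum of their private objective functions by exchanging information with their neighbors. Much is known about the rate when the agents move freely. For example, subgradient methods on switching graphs were analyzed in Ref. [1], geometric rates were obtained in Ref. [2], row-stochastic switching networks were treated in Ref. [3], and matching lower and upper bounds for nonsmooth problems were proved in Ref. [4]. For a single free agent in $\mathbb R^r$, each further bit of accuracy costs $\Theta(r)$ steps on general convex problems.[5]

Physical agents cannot move freely. Nonconvex velocity constraints were studied for consensus in Ref. [6] and for optimization in Ref. [7]. Shen, Su and Hou[8] proved convergence under nonconvex input constraints, without a rate. These three works assume that each constraint set contains a ball around the origin, so the constraint becomes inactive once the inputs are small. This excludes sets that are nonconvex at every scale, such as that of a vehicle which can fire only one thruster at a time. Other works control the movement of an algorithm in a norm,[9,10] which cannot distinguish an input set from its convex hull. They leave open what the nonconvexity itself costs, and which feature of the input set decides that cost.

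In this paper we answer these questions for symmetric semialgebraic input sets and locally sensing agents. Let $d(q)$ be the dimension of the set that an agent can reach in $q$ steps, and put
$$\Gamma=\sum_{q\ge0}\bigl(r-d(q)\bigr).$$
Theorem 1 shows that, on a network of fixed size and connectivity period, the best deterministic algorithm asymptotically needs $\Gamma$ steps per bit, up to a factor $O(\ln^3 2r)$. In particular, the convex hull of the input set does not determine the rate, and neither does the number of steps needed for local controllability.

The upper bound requires a new cutting-plane method, whose query points change the expensive coordinates only rarely. It builds on the estimate of the movement of a Steiner point by the loss of mean width,[9] on space dilation,[11] and on the minimal mean width position.[12] Curved input sets are reduced to subspaces by an argument adapted from the theory of secant varieties.[13] The lower bound adapts the resisting oracles and local smoothing of Refs. [5,14] to coordinates chosen from the reachable sets. To our knowledge, the formula for the rate and the cutting-plane method are new.

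**Notation:** $\|\cdot\|$ is the Euclidean or operator norm; $\|\cdot\|_\infty$ is the maximum norm; $B(x,a)$ is a closed Euclidean ball; $h_P(v)=\max_{x\in P}v^{\rm T}x$; $U^{(q)}=U+\dots+U$ with $q$ terms, and $U^{(0)}=\{0\}$; $|v|_\Sigma=(v^{\rm T}\Sigma^{-1}v)^{1/2}$ for a positive definite matrix $\Sigma$; and $Z$ is a standard normal scalar. Multiplicative constants in $O(\cdot)$ are absolute. An additive term $O(1)$ is independent of the accuracy $\varepsilon$ and of the objective functions, but may depend on all other data.

## 2. Preliminaries

Let $\mathcal H(k)$ be the directed communication graph on $\{1,\dots,n\}$ at step $k$. An edge $(j,i)$ allows agent $j$ to send a message to agent $i$.

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We use three classical facts.

**(F1)**[15] Minkowski sums, generated cones and closures of semialgebraic sets are semialgebraic. The dimension of such a set equals its Hausdorff dimension and the dimension of its closure. The set contains a $C^\infty$ submanifold of that dimension.

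**(F2)**[16,17] Let $Y\subset\mathbb R^r$ be a $C^\infty$ submanifold with second fundamental form $\mathrm{II}$. Its nullity space at a point is $\{v:\mathrm{II}(v,\cdot)=0\}$. An open subset of $Y$ on which these spaces have constant dimension $\nu>0$ is foliated by open pieces of $\nu$-dimensional affine subspaces.

**(F3)**[18] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

## 3. Model and problem statement

As in Ref. [8], agent $i$ obeys
$$x_i(k+1)=x_i(k)+\mathrm S_{U_i}(u_i(k))\,T,\qquad x_i(k)\in\mathbb R^r. \tag{1}$$
Here $T$ is the sampling time, and $\mathrm S_U(u)=tu$ with the largest $t\in[0,1]$ such that the segment $[0,tu]$ lies in $U$. This operator uses only the part of $U$ that is star-shaped about the origin, so it is no restriction to take $U$ star-shaped. The possible displacements in $q$ steps then form the set $TU_i^{(q)}$.

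**Assumption 1** Each $U_i$ is compact, semialgebraic and star-shaped about the origin, satisfies $U_i=-U_i$, and spans $\mathbb R^r$.

**Assumption 2** Each $f_i:\mathbb R^r\to\mathbb R$ is convex and differentiable. The ball $D=B(0,R)$ contains the initial positions and a minimizer $x^*$ of $f=\sum_i f_i$. The objective is normalized by $\max_D f-f(x^*)\le1$.

**Assumption 3** Time can be divided into consecutive intervals of at most $\alpha$ steps, on each of which the union of the graphs $\mathcal H(k)$ is strongly connected.

At step $k$, agent $i$ senses $f_i(x_i(k))$ and $\nabla f_i(x_i(k))$. An algorithm chooses the inputs and messages of each agent as deterministic functions of what that agent has observed. Each agent knows its label, its position, and $n,\alpha,R,T,U_1,\dots,U_n$. Computation and message length are not restricted.

Let $k^*(\varepsilon)$ be the least $k$ for which some algorithm guarantees
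$$f(x_i(k))-f(x^*)\le\varepsilon\quad\text{for all } i,$$
for all objectives, initial positions and graphs satisfying Assumptions 2 and 3. Our aim is to determine the growth of $k^*(\varepsilon)$ as $\varepsilon\to0$.

For an input set $U$, define
$$c_U(q)=r-\dim U^{(q)},\qquad \Gamma(U)=\sum_{q\ge0}c_U(q). \tag{2}$$
The sequence $c_U$ is nonincreasing and $c_U(0)=r$. Since $U$ contains $r$ independent segments, $c_U(q)\le r-q$ for $q\le r$. Hence $r\le\Gamma(U)\le r(r+1)/2$.

Let $\Gamma_{\max}=\max_i\Gamma(U_i)$, and let $\Gamma_{\rm sum}$ be the sum of $\Gamma(U)$ over the distinct sets among $U_1,\dots,U_n$. These numbers coincide for identical agents. Let $q^*$ be the least $q$ with $c_{U_i}(q)=0$ for all $i$.

**Remark 1** Local sensing is what ties the rate to the constraints. Agents that could evaluate their functions anywhere could compute a solution while standing still and then make a single trip to it.

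## 4. Main results

### 4.1. Model transformations and algorithm

**(1) Model transformations**

The first lemma replaces a curved reachable set by a subspace. The second provides the coordinates for the lower bound.

**Lemma 1** Let $U$ satisfy Assumption 1 and let $q\ge1$. There is a linear subspace $W$ of codimension at most $2c_U(q)$ such that $U^{(4q)}$ contains a neighborhood of $0$ in $W$.

**Proof** Put $m=c_U(q)$. We may assume $2m<r$. By (F1), $U^{(q)}$ contains a smooth submanifold of codimension $m$. Let $\phi$ be a local parametrization of it, and let $\mathcal T_a$ be its tangent space at $\phi(a)$.

Restrict the map $F(a,b)=\phi(a)+\phi(b)$ to a small open set on which its rank is maximal. By the constant rank theorem, its image is a submanifold $Y\subset U^{(2q)}$ with tangent spaces $\mathcal T_a+\mathcal T_b$.

The vector $\mathrm{II}(\partial_{a_i}F,\partial_{b_j}F)$ is the normal component of $\partial_{a_i}\partial_{b_j}F=0$. Thus $\mathrm{II}(\mathcal T_a,\mathcal T_b)=0$. A vector in $\mathcal T_a\cap\mathcal T_b$ is then $\mathrm{II}$-orthogonal to both $\mathcal T_a$ and $\mathcal T_b$. Every nullity space therefore has dimension at least $r-2m$.

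Apply (F2) on the open set where this dimension is minimal. It shows that $U^{(2q)}$ contains an open piece $Q$ of an affine subspace of codimension at most $2m$. By symmetry, $Q-Q\subset U^{(4q)}$. ∎

**Lemma 2** Let $U$ satisfy Assumption 1 and let $\eta>0$. There are linear coordinates on $\mathbb R^r$ such that, for every $q$ and every nonnegative multiple $v$ of a point of $U^{(q)}$,
$$|v_j|\le\eta\|v\|_\infty\quad\text{for all } j\le c_U(q). \tag{3}$$

**Proof** Only the finitely many $q\ge1$ with $c=c_U(q)>0$ matter. The cone generated by the star-shaped set $U^{(q)}$ is a countable union of its dilates. By (F1), its closure $\mathcal C_q$ has dimension $r-c$, so the unit vectors of $\mathcal C_q$ form a set of dimension $r-c-1$.

Among the $c$-dimensional subspaces, those containing a given unit vector have codimension $r-c$. Hence a generic one meets $\mathcal C_q$ only at $0$. Choose a generic basis $b_1,\dots,b_r$, so that $\operatorname{span}(b_1,\dots,b_{c_U(q)})\cap\mathcal C_q=\{0\}$ for all these $q$. By compactness there is a constant $A$ such that
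$$\max_{j\le c_U(q)}|a_j|\le A\max_{j>c_U(q)}|a_j|\quad\text{whenever }\sum_j a_jb_j\in\mathcal C_q.$$
The coordinates $v_j=t^ja_j$ with $t\ge\max\{1,A/\eta\}$ satisfy Eq. (3). ∎

Put $\Delta=n\alpha$, and let $L\ge1$ be the least integer with $\Delta2^{L-1}\ge r$. Then $2^L\le4r$.

For $1\le l\le L$ and each distinct input set, add up the subspaces given by Lemma 1 for $q=\Delta,2\Delta,\dots,2^{l-1}\Delta$. Let $W_l$ be the intersection of these sums over the distinct input sets. We obtain
$$\{0\}=W_0\subset W_1\subset\dots\subset W_L=\mathbb R^r$$
and a radius $0<\varrho\le R$ with the following property:
$$\text{every agent can make any displacement in } W_l\cap B(0,2\varrho)\text{ in }4\Delta2^l\text{ steps.} \tag{4}$$
In particular, any trip within $D$ takes $O(1)$ steps.

Define
$$N_l=W_l^\perp,\qquad m_l=\dim N_l,\qquad w_l=2^l,\qquad \Omega=4\sum_{l<L}w_lm_l.$$
We have $m_0=r$, and $m_l\le2\sum_Uc_U(\Delta2^{l-1})$ for $l\ge1$, where $U$ runs over the distinct input sets. Monotonicity of $c_U$ gives $\sum_{j\ge0}2^jc_U(\Delta2^j)\le2\Gamma(U)/\Delta$. Consequently,
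$$4r\le\Omega\le16r^2,\qquad \Delta\Omega\le4\Delta r+32\Gamma_{\rm sum}. \tag{5}$$

**(2) Algorithm**

All agents perform the same computation and visit the same points. They keep a convex set $K$, initially $D$.

To *query* a point $x$, they move there and flood their labelled measurements for $\Delta$ steps. This window contains $n-1$ complete intervals of Assumption 3. In each interval, every measurement not yet known to all reaches a new agent. So all agents learn $f(x)$ and $g=\nabla f(x)$. If $g=0$, they stop. Otherwise they *cut* $K$ by intersecting it with $\{z:g^{\rm T}(z-x)\le0\}$.

The query points are chosen from a smoothed support function. For a convex body $P$ and a Gaussian vector $G\sim N(0,\Sigma)$, put
$$H(v)=\mathbb E\,h_P(G+v),\qquad \omega=H(0),\qquad s=\nabla H(0),\qquad M=\nabla^2H(0).$$
The width $\omega=\omega(P,\Sigma)$ is monotone in $P$ and invariant under translations of $P$. Let $\ell_l(\Sigma)$ be minus the logarithm of the determinant of the quadratic form $\Sigma^{-1}$ on $N_l$, computed in an orthonormal basis. Each $\ell_l$ is nondecreasing in $\Sigma$. Put
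$$\Phi(\Sigma)=\sum_{l<L}w_l\ell_l(\Sigma).$$
If $P$ contains a ball of radius $a$, then
$$\omega\ge a\,\mathbb E\|G\|\ge\tfrac a2\|\Sigma\|^{1/2},\qquad \Phi\le\tfrac\Omega4\ln\|\Sigma\|. \tag{6}$$

A *dilation* replaces $\Sigma$ by a minimizer of $\omega(P,\Sigma')-\Phi(\Sigma')$ over $\Sigma'\succeq\Sigma$. A minimizer exists by Eq. (6). A dilation increases $\omega$ by no more than it increases $\Phi$. After a dilation,
$$e^{\rm T}Me\ge2w_l|e|_\Sigma^2\quad\text{for all } e\in N_l,\ l<L. \tag{7}$$
To see this, take $|e|_\Sigma=1$ and differentiate along $\Sigma+tee^{\rm T}$ at $t=0$. The derivative of $\omega$ is $e^{\rm T}Me/2$, that of $\ell_l$ is $1$, and those of the other $\ell_j$ are nonnegative.

Choose $\lambda\ge1$, with $\lambda^2=O(\ln\Omega)$, such that
$$26\,\Omega\,\mathbb E\bigl[|Z|^3\,\mathbf 1_{|Z|>\lambda}\bigr]\le\tau:=\frac1{8\lambda},$$
and put $\rho_l=(L-l)/(4\lambda L)$ for $0\le l\le L$.

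The algorithm starts with $\Sigma=I$ and a center $\bar x=0$, and runs in epochs. The *progress* of an epoch is the total decrease of $\omega$ caused by its cuts plus the total increase of $\Phi$ caused by its dilations. An epoch consists of three parts.

**(a)** Put $P=K\cap B(\bar x,\varrho)$. Multiply $\Sigma$ by a scalar so that $\omega=\Omega$. Then dilate.

**(b)** While the progress is less than $\Omega$, query a point, cut both $K$ and $P$, and dilate. The first point of the epoch is $s$. For each later point, let $x$ be the preceding one, and define $v_l\in N_l$ by
$$s+Mv_l-x\in W_l,\qquad 0\le l\le L. \tag{8}$$
This system has a unique solution by Eq. (7), and $v_L=0$. Take the least $l$ with $|v_l|_\Sigma\le\rho_l$, and query $s+Mv_l$. We call this a *move of level $l$*. Its displacement lies in $W_l$.

**(c)** If $K$ no longer meets $B(\bar x,\varrho/2)$, choose a new center $\bar x\in K$ and restore the matrix $\Sigma$ with which the epoch began.

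After a prescribed number of epochs, all agents go to the best point queried.

### 4.2. Main theorem

We first analyze one query, then one epoch, and then the whole algorithm. The lower bound follows.

The substitutions $x\mapsto\Sigma^{1/2}x$ for points and $v\mapsto\Sigma^{-1/2}v$ for linear functionals reduce any statement about a single $\Sigma$ to the case $\Sigma=I$.

**Lemma 3** Let $\Sigma=I$ and $\omega(P,I)\le2\Omega$.

(1) For every unit vector $g$, $\ \|Mg\|\le\lambda\bigl(h_P(g)-g^{\rm T}s\bigr)+\tau$.

(2) Replace either $P$ by a convex body $P'\subset P$, or $I$ by a matrix $\Sigma'\succeq I$. If $\omega$ changes by an amount of absolute value $\delta\le2\Omega$, then the new quantities satisfy
$$\|s'-s\|\le\lambda\delta+\tau,\qquad \|M'-M\|\le\lambda^2\delta+\tau.$$

**Proof** A segment of length $a$ has width $a/\sqrt{2\pi}$. Hence $P$ has diameter at most $6\Omega$.

(1) Let $X\in P$ be the almost surely unique maximizer of $G^{\rm T}x$. Then $s=\mathbb EX$, and differentiation of the Gaussian density gives $M=\mathbb E[GX^{\rm T}]$. The variable $Y=h_P(g)-g^{\rm T}X$ lies in $[0,6\Omega]$. For a unit vector $e$ and $Z=e^{\rm T}G$,
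$$e^{\rm T}Mg=-\mathbb E[ZY]\le\lambda\,\mathbb EY+6\Omega\,\mathbb E\bigl[|Z|\mathbf 1_{|Z|>\lambda}\bigr]\le\lambda\,\mathbb EY+\tau.$$

(2) In the first case put $\varphi=h_P-h_{P'}$. In the second put $\varphi(v)=\mathbb E\,h_P(v+G')-h_P(v)$ with $G'\sim N(0,\Sigma'-I)$. In both cases $\varphi$ is nonnegative, $\mathbb E\varphi(G)=\delta$, and $H(v)$ changes by $\pm\mathbb E\varphi(G+v)$. Translating the bodies so that they contain the origin leaves $\varphi$ unchanged and shows that it is $12\Omega$-Lipschitz.

For a unit vector $e$, let $\psi(t)=\mathbb E[\varphi(G)\mid e^{\rm T}G=t]$. Up to sign,
$$e^{\rm T}(s'-s)=\mathbb E[Z\psi(Z)],\qquad e^{\rm T}(M'-M)e=\mathbb E[(Z^2-1)\psi(Z)].$$
The event $|Z|\le\lambda$ contributes at most $\lambda\delta$ and $\lambda^2\delta$ in absolute value. For $|t|>\lambda$ we have $0\le\psi(t)\le\delta+12\Omega(|t|+1)\le26\Omega|t|$. The remaining contribution is therefore at most $\tau$ in both formulas. Since $M'-M$ is symmetric, the claim follows. ∎

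**Lemma 4** Every query point is interior to $P$, and its cut decreases $\omega$ by at least $1/(2\lambda^2)$.

**Proof** Before a query the progress is less than $\Omega$, so $\omega\le2\Omega$. Normalize $\Sigma=I$. The query point is $x=s+Mv$ with $\|v\|\le1/(4\lambda)$. For every unit vector $g$, Eq. (7) with $l=0$ gives $\|Mg\|\ge2$. By Lemma 3(1),
$$h_P(g)-g^{\rm T}s\ge\frac{\|Mg\|-\tau}{\lambda}>\frac{\|Mg\|}{4\lambda}\ge g^{\rm T}Mv.$$
Thus $x$ is interior, and the cut leaves a convex body $P'$.

Now let $g$ be the unit normal of the cut, and let $\delta$ be the decrease of $\omega$. Since $h_{P'}(g)\le g^{\rm T}x$, the two parts of Lemma 3 give
$$\|Mg\|-\lambda^2\delta-\tau\le\|M'g\|\le\lambda g^{\rm T}(x-s')+\tau\le\tfrac14\|Mg\|+\lambda^2\delta+(\lambda+1)\tau.$$
Hence $2\lambda^2\delta\ge\frac32-(\lambda+2)\tau\ge1$. ∎

Define the potential
$$\Psi(P,\Sigma)=\Phi(\Sigma)-\tfrac\Omega2\ln\omega(P,\Sigma).$$
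It is unchanged when $\Sigma$ is multiplied by a positive scalar.

**Lemma 5** In parts (a) and (b) of one epoch:

(1) there are at most $2\lambda^2\Omega+1$ queries;

(2) for each $j<L$, at most $12\lambda^2L\Omega/w_j$ moves have level greater than $j$;

(3) $\Psi$ increases by at least $\Omega/2$, unless the agents stop at a minimizer.

**Proof** Claim (1) follows from Lemma 4.

For (2), consider a cut and the dilation after it, and suppose that the epoch then continues. Let $p<\Omega$ be their combined progress. They change $(s,M,\Sigma)$ into $(s'',M'',\Sigma'')$. Let $v$ and $v''$ solve Eq. (8) at level $j$ before and after this change, with $x$ the point just queried. We claim that
$$|v''|_{\Sigma''}\le|v|_\Sigma+\frac{3\lambda p}{w_j}\qquad\text{if } |v|_\Sigma\le\frac1\lambda\text{ and } p\le w_j. \tag{9}$$

Put $e=v''-v\in N_j$. Multiplying the two instances of Eq. (8) by $e^{\rm T}$ and subtracting gives
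$$e^{\rm T}M''e=e^{\rm T}\bigl(s-s''+(M-M'')v\bigr).$$
The two changes of $\omega$ have absolute values summing to at most $p$. Apply Lemma 3(2) to each of them, and Eq. (7) to the left-hand side. Since $4\tau\le\lambda p$ by Lemma 4, we obtain
$$2w_j|e|_{\Sigma''}^2\le(2\lambda p+4\tau)|e|_\Sigma\le3\lambda p\,|e|_\Sigma.$$
On $N_j$, the eigenvalues of the form $\Sigma^{-1}$ relative to $(\Sigma'')^{-1}$ are at least $1$. Their product is $\exp(\ell_j(\Sigma'')-\ell_j(\Sigma))\le\exp(p/w_j)<4$. Thus $|e|_\Sigma\le2|e|_{\Sigma''}$, and so $|e|_{\Sigma''}\le3\lambda p/w_j$. Together with $|v|_{\Sigma''}\le|v|_\Sigma$, this proves Eq. (9).

A move of level at most $j$ does not change the solution of Eq. (8) at level $j$, because its displacement lies in $W_j$. A move of level $l>j$ changes that solution to $v_l$, whose norm is at most $\rho_{j+1}$. At the first query point the solution is zero.

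Before the next move of level greater than $j$, the norm must therefore rise from at most $\rho_{j+1}$ to more than $\rho_j$. Consider the cuts and dilations up to its first crossing of $\rho_j$. Either one pair has progress $p>w_j$, or Eq. (9) applies to all of them. In both cases their total progress is at least
$$\frac{w_j(\rho_j-\rho_{j+1})}{3\lambda}=\frac{w_j}{12\lambda^2L}.$$
The progress before any query is less than $\Omega$, which proves (2).

For (3), let $a$ be the total increase of $\Phi$ by dilations and $b$ the total decrease of $\omega$ by cuts. Then $a+b\ge\Omega$, and the final width is at most $\Omega+a-b$. Since $\ln(1+t)\le t$, the potential increases by at least $a-(a-b)/2\ge\Omega/2$. ∎

**Lemma 6** Under Assumptions 1–3, for $0<\varepsilon<1$, the agents can reach a common point with error at most $\varepsilon$ within
$$O\Bigl(\min\bigl\{(\Gamma_{\rm sum}+n\alpha r)\ln^3 2r,\ \ r(q^*+n\alpha)\bigr\}\Bigr)\ln\frac1\varepsilon+O(1)$$
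steps.

**Proof** Since $K$ only shrinks, the centers are more than $\varrho/2$ apart from one another. They lie in $D$, so there are $O(1)$ of them.

At the start of an epoch there is a point $z\in K\cap B(\bar x,\varrho/2)$. With $\kappa=\varrho/(4R)$, convexity gives
$$z+\kappa(K-z)\subset P. \tag{10}$$
Hence $\omega(K,\Sigma)\le\omega(P,\Sigma)/\kappa$. If the epoch ends with a new center, the next body is contained in this $K$, and $\Sigma$ is restored. Such an epoch lowers $\Psi$ by at most $\frac\Omega2\ln(1/\kappa)$. Every other epoch raises it by at least $\Omega/2$.

Suppose that every point queried so far has error greater than $\varepsilon$. All points of $x^*+\varepsilon(D-x^*)$ have error at most $\varepsilon$, so no cut has removed any of them. By Eq. (10), $P$ contains a ball of radius $\kappa\varepsilon R$. Equation (6) then gives
$$\Psi\le\frac\Omega2\ln\frac2{\kappa\varepsilon R}.$$
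Thus $\ln(1/\varepsilon)+O(1)$ epochs suffice.

Query points with the same center are at most $2\varrho$ apart. By Eq. (4) and Lemma 5, an epoch takes at most
$$\Delta(2\lambda^2\Omega+1)+4\Delta2^L+\sum_{l=1}^L4\Delta2^l\,\frac{12\lambda^2L\Omega}{2^{l-1}}=O(\Delta\Omega\lambda^2L^2)$$
steps. The initial trip, the final trip and the trips after changes of center add $O(1)$ steps in total. Since $\lambda^2$ and $L$ are $O(\ln2r)$, Eq. (5) gives the first bound.

For the second bound we use the classical method of centers of gravity. Each $U_i^{(q^*)}$ has an interior point, so $U_i^{(2q^*)}$ contains a ball around the origin. For small enough $\varrho$, any displacement of length at most $2\varrho$ takes $2q^*$ steps.

Query the centroid of $P=K\cap B(\bar x,\varrho)$, and after every cut update the center as in part (c). By (F3), a cut multiplies the volume of $P$ by at most $1-1/\mathrm e$. By Eq. (10), a cut followed by a change of center multiplies it by at most $\kappa^{-r}$. The ball of radius $\kappa\varepsilon R$ then shows that $O(r)\ln(1/\varepsilon)+O(1)$ queries suffice. All but $O(1)$ of them take $2q^*+\Delta$ steps. ∎

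**Lemma 7** Under Assumptions 1–3, for every $i$,
$$k^*(\varepsilon)\ge\frac{\Gamma(U_i)}{36}\log_2\frac1\varepsilon-O(1).$$
This holds even if all observations are shared instantly.

**Proof** Write $c=c_{U_i}$ and $\Gamma=\Gamma(U_i)$. Give every other agent the function $\max\{0,\|x\|^2-R^2\}^2$, which is nonnegative and vanishes on $D$. We construct $f_i$ against a given algorithm. Put
$$\zeta=\frac1{16r},\qquad\eta=\frac{\zeta}{8\Gamma},\qquad\theta=2^{-9}.$$
Use the coordinates of Lemma 2, scaled so that $[-1,1]^r\subset D$.

Let $q_j=\min\{q:c(q)<j\}$ for $1\le j\le r$. Then $q_j\ge1$ and $\sum_jq_j=\Gamma$. Divide the indices into blocks $I_l=\{j:2^l\le q_j<2^{l+1}\}$, $l\ge0$.

*Step 1: a family of functions.* Fix a number $J$ of stages. For each stage $b=0,\dots,J-1$ we will choose signs $\sigma^b_j=\pm1$ and ranks $t^b_j$. Within each block $I$, the ranks are a permutation of $1,\dots,|I|$. Define $F_J=0$ and
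$$g_b(y)=\max\Bigl\{2\|y\|_\infty-2,\ \max_j\bigl(\sigma^b_jy_j-t^b_j\zeta\bigr)\Bigr\},$$
$$F_b(y)=\max\Bigl\{g_b(y),\ -\tfrac14+\theta F_{b+1}(8y+4\sigma^b)\Bigr\}. \tag{11}$$
For a position $x$, write $y^0=x$ and $y^{b+1}=8y^b+4\sigma^b$. Put $a_b=-\frac14\sum_{j<b}\theta^j$. Then $F_0(x)$ is the maximum of $a_J$ and the terms $a_b+\theta^bg_b(y^b)$. Each term is convex and 2-Lipschitz in $x$ for the maximum norm.

By induction, $-\frac13\le F_b(y)\le2\|y\|_\infty$. The second entry of the maximum in Eq. (11) therefore lies between $-\frac13$ and
$$-\tfrac{15}{64}+\tfrac1{32}\|y\|_\infty. \tag{12}$$
If $\|y^J\|_\infty\le1$, backward induction gives $\|y^b\|_\infty\le\frac58$ and $g_b(y^b)\le-\frac38$ for all $b<J$. Hence $F_0$ attains its minimum $a_J$ throughout a cube of radius $8^{-J}$ contained in $[-1,1]^r$.

Let $\widetilde F$ be the convolution of $F_0$ with an even $C^\infty$ probability density supported in the cube of radius $\mu=\theta^J\zeta/8$. It is smooth and convex, satisfies $\widetilde F\ge F_0$, and attains the minimum $a_J$ in $D$. We take $f_i=\widetilde F/A$, where $A$ is twice the diameter of $D$ in the maximum norm. Assumption 2 then holds, and $A$ does not depend on $J$.

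*Step 2: choosing the signs and ranks.* During stage $b$, let $y=y^b$ describe the current position of agent $i$. Call the time step a *visit* if $\|y\|_\infty\le2$. Assignments are made only at visits.

At a visit, treat each block that still has unassigned indices as follows. Let $t$ be its number of assigned indices, and let $j$ be an unassigned index with the largest $|y_j|$. Test whether all its assigned affine terms are smaller than $|y_j|-(t+\frac12)\zeta$ at $y$. If so, and in particular if $t=0$, set $t^b_j=t+1$ and choose $\sigma_j^b$ with $\sigma^b_jy_j=|y_j|$. Otherwise do nothing.

In both cases, the largest assigned term of this block is now at least $-r\zeta=-\frac1{16}$ at $y$. It also exceeds, by at least $\zeta/2$, every term that may later be assigned in this block.

The stage ends at the first visit at which the known part of $g_b$ is below $-\frac18$. All indices must have been assigned before that visit. The same time step is then processed as the first one of stage $b+1$.

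At every other time of stage $b$, the known part of $g_b$ is at least $-\frac18$, and it exceeds all undetermined terms of $F_b$ by at least $\zeta/2$. At visits this follows from the preceding observations and Eq. (12), which is then at most $-\frac{11}{64}$. At other times it follows from $2\|y\|_\infty-2>\|y\|_\infty$.

By the Lipschitz bound, $F_0$ equals the maximum of its known terms on the cube of radius $\mu$ around the agent. The value and gradient of $\widetilde F$ at the agent are thus independent of all later choices, and the construction is consistent. Moreover, until the last stage ends, the error of agent $i$ is at least
$$\frac{a_b-\theta^b/8-a_J}{A}\ge\frac{\theta^J}{8A}. \tag{13}$$
Any signs and ranks still unassigned when the algorithm stops may be completed arbitrarily.

*Step 3: the length of a stage.* Suppose that consecutive assignments in one block concern $j$ at the point $y$ and $j'$ at the point $y'$. The rule gives
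$$|y_{j'}|-\sigma^b_jy_j\le0,\qquad |y'_{j'}|-\sigma^b_jy'_j>\zeta/2.$$
So some coordinate of the block changes by more than $\zeta/4$ between these two visits. The same is true between the last assignment in the block and the end of the stage, because the last assigned term falls from at least $-\frac1{16}$ to below $-\frac18$. A completed stage therefore contains $|I_l|$ nonoverlapping time intervals, in each of which a coordinate of $I_l$ changes by more than $\zeta/4$.

Call the interval between two consecutive visits an *excursion*. Its displacement in the coordinates $y$ has maximum norm at most $4$. If it lasts $q<2^l$ steps, then $c(q)\ge j$ for all $j\in I_l$. By Eq. (3), it changes each coordinate of $I_l$ by at most $4\eta$.

Suppose that the stage takes fewer than $\Gamma/4$ steps. Then the excursions shorter than $2^l$ change each coordinate of $I_l$ by at most $\Gamma\eta=\zeta/8$ in total. At least $|I_l|$ excursions must therefore have length at least $2^l$. Since $q\ge\frac12\sum_{l:\,2^l\le q}2^l$, the total length of the excursions is at least
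$$\frac12\sum_l2^l|I_l|\ge\frac14\sum_jq_j=\frac\Gamma4,$$
which is a contradiction.

Every stage thus takes at least $\Gamma/4$ steps. By Eq. (13), $k^*(\varepsilon)\ge J\Gamma/4$ whenever $\varepsilon<2^{-9J}/(8A)$. Taking the largest such $J$ proves the lemma. ∎

**Theorem 1** Let Assumptions 1–3 hold for system (1), with local sensing and deterministic algorithms as in Section 3. There is an absolute constant $C$ such that, for $0<\varepsilon<1$,
$$k^*(\varepsilon)\ge\frac{\Gamma_{\max}}{36}\log_2\frac1\varepsilon-O(1),$$
$$k^*(\varepsilon)\le C\min\bigl\{(\Gamma_{\rm sum}+n\alpha r)\ln^3 2r,\ \ r(q^*+n\alpha)\bigr\}\log_2\frac1\varepsilon+O(1).$$
The upper bound is achieved with exact consensus, and the graphs need not be balanced.

In particular, the asymptotic number of steps per bit is $\Gamma_{\max}$, up to a factor $O(\ln^3 2r)$, whenever the agents have the same input set and $n\alpha\le\Gamma_{\max}/r$. For arbitrary teams it is $\Gamma_{\max}$ up to a factor $O(n\alpha\ln^3 2r)$.

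**Proof** Combine Lemmas 6 and 7. The last statement uses $r\le\Gamma_{\max}$ and $\Gamma_{\rm sum}\le n\Gamma_{\max}$. ∎

**Remark 2** If $U$ contains a ball around the origin, as assumed in Ref. [8], then $\Gamma(U)=r$. A small ball, however, helps only at small scales. Replace $U_i$ in Lemma 7 by $U_i+B(0,\gamma)$, with $0<\gamma<1$. In $\Gamma/4$ steps of stage $b$, the ball adds at most a constant times $8^b\gamma$ to the coordinate changes in Step 3. That step remains valid while this addition is at most $\zeta/8$. Hence
$$k^*(\varepsilon)\ge\frac{\Gamma(U_i)}{36}\log_2\frac1{\max\{\varepsilon,\gamma\}}-O(1),$$
with an additive term independent of $\gamma$.

**Remark 3** Lemmas 3–5 hold for any chain of subspaces and any weights $w_l\ge w_0=1$. Take $L=2$, let $W_1$ be the subspace on which $m\ge1$ prescribed coordinates vanish, and put $w_1=r/m$. Then $\Omega=8r$. The resulting method uses $O(r\ln2r)$ queries per bit, and only $O(m\ln2r)$ of them change the prescribed coordinates. The costs of the cheap and expensive variables add, whereas the usual bound for solving an inner problem at each outer point multiplies them.

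## 5. Examples

In these examples all agents have the same input set, and $n$ and $\alpha$ are treated as constants.

**Example 1** Let $U$ consist of the vectors in the unit ball with at most $\nu$ nonzero coordinates. This describes a vehicle that can use $\nu$ actuators at a time. Then $c_U(q)=\max\{r-q\nu,0\}$, so $\Gamma\ge r^2/(2\nu)$ and $q^*=\lceil r/\nu\rceil$. Theorem 1 gives $\Theta(r^2/\nu)$ steps per bit, with no logarithmic gap. With the convex hull of $U$, the answer is $\Theta(r)$. Nonconvexity thus costs a factor of order $r/\nu$, even though the whole gradient is sensed at every step.

**Example 2** Let the state be an $N\times N$ matrix, so that $r=N^2$. Let $U$ consist of the matrices in the unit ball of rank at most $\nu$. Then $c_U(q)=\max\{N-q\nu,0\}^2$, so $\Gamma\ge N^3/(3\nu)$ and $q^*=\lceil N/\nu\rceil$. The optimal number of steps per bit is $\Theta(N^3/\nu)$.

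**Example 3** Let $m<r$, and let $U$ be the union of the unit ball in the first $r-m$ coordinates and the symmetric unit segments on the other $m$ axes. Then
$$\Gamma=r+\frac{m(m+1)}2,\qquad q^*=m+1.$$
For $m=\lfloor\sqrt r\rfloor$, the centroid method gives the bound $O(r^{3/2})$ per bit, while the algorithm of Section 4.1 needs only $O(r\ln^3 2r)$. Example 1 with $\nu=\lfloor\sqrt r\rfloor$ has $q^*$ of the same order, but needs $\Theta(r^{3/2})$ steps per bit. The number $q^*$ therefore does not determine the rate.

## 6. Conclusion

We have bounded the best high-accuracy rate of deterministic distributed optimization for locally sensing agents with symmetric semialgebraic input constraints. For a fixed network size and connectivity period, the number of steps per bit equals the sum of the codimensions of the reachable sets, up to a factor polylogarithmic in the dimension.

We have not shown that the logarithmic factor or the communication term $n\alpha r$ is necessary. For agents with different input sets, a gap remains between $\Gamma_{\max}$ and $\Gamma_{\rm sum}$. The additive constants can be large, and computation is not counted. Randomized algorithms and asymmetric input sets are not covered.
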